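# A short proof and a correction of necessary optimality conditions for strong semivectorial bilevel programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a bilevel problem with jointly convex data on compact convex sets, a vectorial upper level and a scalar lower level. A theorem of Aboussoror, Adly and Saissi states that accumulation points of interior properly efficient solutions of regularized problems satisfy a multiplier rule and are properly efficient. We prove the multiplier rule directly, keeping their lower level Slater condition and two nondegeneracy assumptions, but dropping their dual constraint qualification. We then show that this qualification contradicts the Slater condition. Their theorem, as stated, is therefore true but vacuous, and its proper efficiency assertion becomes false when either of the two conditions is deleted. We recover proper efficiency, with positive weights, when the regularized solutions have a common trade-off bound.

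*2020 Mathematics Subject Classification.* 90C29, 90C46, 91A65.

*Key words and phrases.* Bilevel programming, multiobjective programming, value function, proper efficiency.

## 1. Introduction

The subject of this paper is the strong semivectorial bilevel programming problem

$$(S)\qquad \mathrm{v}-\min_{\substack{x\in X\\ y\in\mathcal M(x)}}F(x,y),$$

in which $\mathcal M(x)$ denotes the set of minimizers of

$$\mathcal P(x)\qquad \min_{\substack{y\in Y\\ g(x,y)\le 0}}f(x,y).$$

Here $F=(F_1,\dots,F_k)$ and $g=(g_1,\dots,g_m)$. The functions $F_j$, $f$ and $g_i$ are finite and convex on $\mathbb R^p\times\mathbb R^q$. The sets $X\subset\mathbb R^p$ and $Y\subset\mathbb R^q$ are nonempty, compact and convex, and $p,q,k,m\ge1$.

We first recall the closest works. In [7], Loridan and Morgan regularized two-level problems by admitting $\epsilon$-solutions of the lower level. In [1], Aboussoror, Adly and Saissi combined this regularization with Fenchel-Lagrange duality for a scalar upper level. In [2], they treated problem $(S)$. Their main result, [2, Theorem 6.2], gives necessary optimality conditions at accumulation points of regularized solutions. Its proof decomposes each regularized problem into convex subproblems, scalarizes and dualizes them, and passes to the limit in the dual solutions. We know of no other proof. In [3], En-Naciri, Lafhim and Zemkoho developed further duality results for a scalar upper level. In [12], Ye, Yuan, Zeng and Zhang linearized the convex value function of the lower level in their algorithms, and gave Karush-Kuhn-Tucker conditions for the regularized scalar problem.

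Our approach combines the linearization used in [12] with the improvement function, a classical device of nonsmooth and multiobjective optimization (see [8, 10]). Each regularized solution minimizes a maximum of $k+1$ convex functions over the whole space. We pass to the limit in this inequality and subdifferentiate once. No duality, decomposition, scalarization theorem or convergence of multipliers is needed. This gives the multiplier rule of [2] for accumulation points of interior weakly efficient regularized solutions, under the assumptions $(\mathcal Q)$, $(\mathcal H_2)$ and $(\mathcal H_3)$ recalled below (Theorem 4.1).

The theorem of [2] also assumes a constraint qualification $(\mathcal{CQ})_\epsilon$ and asserts that the accumulation point is properly efficient. We show that $(\mathcal Q)$ and $(\mathcal{CQ})_\epsilon$ never hold together (Proposition 4.2). This proves the theorem exactly as stated, but for proper efficiency the proof is by vacuity. No more can be expected: Example 4.4 shows that this assertion is false without $(\mathcal Q)$, and false without $(\mathcal{CQ})_\epsilon$. The example also disproves the stability result [2, Theorem 3.4], on which the original proof relies. Corollary 4.6 restores the whole conclusion under consistent hypotheses, with a common trade-off bound in place of $(\mathcal{CQ})_\epsilon$.

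The paper is organized as follows. Section 2 lists the standard facts that we use. Section 3 deals with the regularized problems and their stability. Section 4 contains the necessary conditions, the counterexample and, for completeness, the sufficient conditions of [2].

## 2. Preliminaries

We write $z=(x,y)$, $z_n=(x_n,y_n)$, $\bar z=(\bar x,\bar y)$, $I=\{1,\dots,k\}$ and $J=\{1,\dots,m\}$. For a convex set $A$, the symbols $\psi_A$ and $\mathcal N_A=\partial\psi_A$ stand for its indicator function and its normal cone. For a function $h$, we put $h_A^*(u)=\sup_{z\in A}\{\langle u,z\rangle-h(z)\}$.

We use the following textbook facts. Parts a) and b) are in [9, Theorems 10.4, 23.4 and 23.8], and part c) is in [5, Chapter D].

**Theorem 2.1.** *All functions below are defined on a Euclidean space.*

a) *On the interior of its domain, a proper convex function is locally Lipschitz, and its subdifferential is nonempty and locally bounded.*

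b) *If $h_1$ is finite and convex and $h_2$ is proper and convex, then $\partial(h_1+h_2)=\partial h_1+\partial h_2$.*

c) *If the finite convex functions $h_0,\dots,h_k$ take the same value at $\bar z$, then every subgradient of $\max_jh_j$ at $\bar z$ is a convex combination $\sum_j\mu_ju_j$ with $u_j\in\partial h_j(\bar z)$.*

**Definition 2.2.** Consider the vectorial minimization of $F$ over a set $A$. A point $\bar z\in A$ is *weakly efficient* if

$$\max_{j\in I}\big(F_j(z)-F_j(\bar z)\big)\ge0\qquad\forall z\in A.\tag{2.1}$$

It is *properly efficient with constant $M>0$* if

$$F_i(\bar z)-F_i(z)\le M\max\Big\{0,\ \max_{j\in I}\big(F_j(z)-F_j(\bar z)\big)\Big\}\qquad\forall z\in A,\ \forall i\in I.\tag{2.2}$$

It is *properly efficient* if this holds for some $M$.

Inequality (2.2) says that every gain in one objective comes with a loss in another, and that the gain is at most $M$ times this loss. It is thus the definition of Geoffrion [4], used in [2]. It implies (2.1).

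## 3. Regularization and stability results

For $x\in\mathbb R^p$, let

$$Z(x)=\{y\in Y:\ g_i(x,y)\le0,\ \forall i\in J\},\qquad v(x)=\inf_{y\in Z(x)}f(x,y).$$

As in [2], the graph of $Z$ is taken in $\mathbb R^p\times Y$. We denote by $C$ its part above $X$:

$$\mathrm{Gr}Z=\{(x,y)\in\mathbb R^p\times Y:\ y\in Z(x)\},\qquad C=\mathrm{Gr}Z\cap(X\times Y).$$

For $\epsilon\ge0$, put $\mathcal A^\epsilon=\{z\in C: f(z)-v(x)\le\epsilon\}$. Then $\mathcal A^0$ is the feasible set of $(S)$, and for $\epsilon>0$ the regularized problem is

$$(S_\epsilon)\qquad \mathrm v-\min_{z\in\mathcal A^\epsilon}F(z).$$

We fix a sequence $\epsilon_n\searrow0^+$ and write $(S_n)$ for $(S_{\epsilon_n})$. The following two assumptions come from [2].

$(\mathcal H)$ The set $Z(x)$ is nonempty for each $x\in X$.

$(\mathcal Q)$ For each $x\in X$, some $y\in Y$ satisfies $g_i(x,y)<0$ for all $i\in J$.

In [2], $(\mathcal Q)$ is required for every nonempty subset of $J$, which is equivalent. Clearly $(\mathcal Q)$ implies $(\mathcal H)$.

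**Lemma 3.1.** *Under $(\mathcal Q)$, the function $v$ is proper and convex, and $X\subset\operatorname{int}(\operatorname{dom}v)$.*

*Proof.* The function $v$ is convex, being the infimum over $y$ of the convex function $f+\psi_{\mathrm{Gr}Z}$. It never equals $-\infty$, since $Y$ is compact. If $x\in X$ and $y$ is given by $(\mathcal Q)$, then $y\in Z(x')$ for all $x'$ near $x$, by continuity of $g$. □

**Proposition 3.2.** *Assume $(\mathcal Q)$. Let $z_n$ be weakly efficient for $(S_n)$, and let $\bar z$ be an accumulation point of $(z_n)$. Then $\bar z$ is weakly efficient for $(S)$. If all the $z_n$ are properly efficient with the same constant $M$, then so is $\bar z$.*

*Proof.* We may assume that $z_n\to\bar z$. The set $C$ is closed, and $v$ is continuous at the points of $X$ by Lemma 3.1 and Theorem 2.1 a). Hence $\bar z\in\mathcal A^0$. Any $z\in\mathcal A^0$ belongs to every $\mathcal A^{\epsilon_n}$, so we may let $n\to\infty$ in (2.1), respectively (2.2), written for $z_n$ and $z$. □

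The role of a fixed trade-off bound in the stability of Geoffrion's solutions is known; see [6] and the references there.

## 4. Optimality conditions for problem $(S)$

The remaining assumptions of [2] are the following.

$(\mathcal H_1)$ For all small $\epsilon>0$, the set $\mathcal A^\epsilon$ contains a point of $\operatorname{int}(X\times Y)$ at which every $g_i$ is negative.

$(\mathcal H_2)$ Some $\tilde z\in\mathbb R^p\times\mathbb R^q$ satisfies $F_j(\tilde z)<F_j(z)$ for all $z\in\mathrm{Gr}Z$ and all $j\in I$.

$(\mathcal H_3)$ For each $x\in X$, we have $\inf_{y\in\mathbb R^q}f(x,y)<v(x)$.

$(\mathcal{CQ})_\epsilon$ For each $x^*\in\mathbb R^p$, some $z\in X\times Y$ satisfies $g_i(z)<0$ for all $i\in J$ and

$$f(z)+f^*_{\mathrm{Gr}Z}(x^*,0)-\langle x^*,x\rangle<\epsilon.$$

The regularized solutions considered in [2, Theorem 6.2] are points of the kind described in $(\mathcal H_1)$, that is,

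$$z_n\in\operatorname{int}(X\times Y)\quad\text{and}\quad g_i(z_n)<0\quad\forall i\in J.\tag{4.1}$$

**Theorem 4.1** (Necessary optimality conditions)**.** *Assume $(\mathcal Q)$, $(\mathcal H_2)$ and $(\mathcal H_3)$. For each $n$, let $z_n$ be a weakly efficient solution of $(S_n)$ satisfying (4.1), and let $\bar z$ be an accumulation point of $(z_n)$. Then $\bar z$ is weakly efficient for $(S)$. Moreover, there exist $x^*\in\mathbb R^p$, $u_1,\dots,u_k\in\mathbb R^p\times\mathbb R^q$, $\bar q>0$ and $\bar\lambda\in\mathbb R^k_+$ with $\sum_j\bar\lambda_j=1$, such that*

i) $u_j\in\partial F_j(\bar z)$ *for all* $j\in I$,

ii) $(x^*,0)\in\partial f(\bar z)+\mathcal N_{\mathrm{Gr}Z}(\bar z)$,

iii) $(x^*,0)-\dfrac1{\bar q}\displaystyle\sum_{j\in I}\bar\lambda_ju_j\in\partial f(\bar z)$.

*Proof.* By Proposition 3.2, $\bar z$ is weakly efficient for $(S)$. In particular $f(\bar z)=v(\bar x)$. By Lemma 3.1 and Theorem 2.1 a), we can choose $x_n^*\in\partial v(x_n)$ and pass to a subsequence along which $z_n\to\bar z$ and $x_n^*\to x^*$. Since $v$ is continuous at $\bar x$, we have $x^*\in\partial v(\bar x)$.

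*Property ii).* For $z\in\mathrm{Gr}Z$,

$$f(z)\ge v(x)\ge f(\bar z)+\langle x^*,x-\bar x\rangle.$$

Thus $(x^*,0)\in\partial(f+\psi_{\mathrm{Gr}Z})(\bar z)$, and Theorem 2.1 b) gives ii).

*Properties i) and iii).* Consider the convex function

$$\varphi_n(z)=\max\Big\{f(z)-f(z_n)-\langle x_n^*,x-x_n\rangle,\ \max_{j\in I}\big(F_j(z)-F_j(z_n)\big)\Big\}.$$

It is nonnegative on $C$. Indeed, if $z\in C$ and $\varphi_n(z)<0$, then

$$f(z)-v(x)\le f(z)-v(x_n)-\langle x_n^*,x-x_n\rangle<f(z_n)-v(x_n)\le\epsilon_n.$$

So $z$ is feasible for $(S_n)$ and improves every $F_j$ strictly, contrary to the weak efficiency of $z_n$.

Now $\varphi_n(z_n)=0$, and $z_n\in\operatorname{int}C$ by (4.1). A local minimum of a convex function is global, so $\varphi_n\ge0$ everywhere. Letting $n\to\infty$, we obtain

$$\max\Big\{f(z)-f(\bar z)-\langle x^*,x-\bar x\rangle,\ \max_{j\in I}\big(F_j(z)-F_j(\bar z)\big)\Big\}\ge0\qquad\forall z\in\mathbb R^p\times\mathbb R^q.$$

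All $k+1$ functions in this maximum vanish at $\bar z$, so $0$ is a subgradient of the maximum at $\bar z$. Theorem 2.1 c) gives $w\in\partial f(\bar z)$, $u_j\in\partial F_j(\bar z)$ and $\mu_0,\dots,\mu_k\ge0$ with sum $1$, such that

$$\mu_0\big(w-(x^*,0)\big)+\sum_{j\in I}\mu_ju_j=0.\tag{4.2}$$

If $\mu_0=0$, then $\bar z$ minimizes $\sum_j\mu_jF_j$ over the whole space, contrary to $(\mathcal H_2)$. If $\mu_0=1$, then $(x^*,0)\in\partial f(\bar z)$, so $\bar y$ minimizes $f(\bar x,\cdot)$ over $\mathbb R^q$, contrary to $(\mathcal H_3)$. Hence $0<\mu_0<1$, and (4.2) is iii) with $\bar q=\mu_0/(1-\mu_0)$ and $\bar\lambda_j=\mu_j/(1-\mu_0)$. □

We turn to the constraint qualification, which has not been used so far.

**Proposition 4.2.** *If $(\mathcal Q)$ holds, then $(\mathcal{CQ})_\epsilon$ fails for every $\epsilon>0$.*

*Proof.* Take a unit vector $e\in\mathbb R^p$ and a maximizer $x_0$ of $\langle e,\cdot\rangle$ over $X$. By Lemma 3.1, $\mathrm{Gr}Z$ contains a point $z'=(x_0+\delta e,y')$ with $\delta>0$. Let $t>0$. Testing the supremum that defines $f^*_{\mathrm{Gr}Z}$ at $z'$, we get, for all $z\in X\times Y$,

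$$f(z)+f^*_{\mathrm{Gr}Z}(te,0)-\langle te,x\rangle\ \ge\ \min_{X\times Y}f-f(z')+t\delta.$$

For large $t$ the right-hand side exceeds $\epsilon$, so $(\mathcal{CQ})_\epsilon$ fails at $x^*=te$. □

We can now give the theorem of [2] in full. The vector $u_j$ is written $(\bar a_j,\bar b_j)$ there. The weights $\bar\lambda_j$ are not quantified in the original statement; its proof produces nonnegative weights with sum $1$.

**Theorem 4.3** ([2, Theorem 6.2])**.** *Assume $(\mathcal H)$, $(\mathcal Q)$, $(\mathcal H_1)$–$(\mathcal H_3)$, and $(\mathcal{CQ})_\epsilon$ for every $\epsilon>0$. Let $z_n$ be a properly efficient solution of $(S_n)$ satisfying (4.1), and let $\bar z$ be an accumulation point of $(z_n)$. Then $\bar z$ is properly efficient for $(S)$, and there exist $x^*$, $u_j$, $\bar q$ and $\bar\lambda$ as in Theorem 4.1 satisfying i)–iii).*

*Proof.* Properly efficient points are weakly efficient, so Theorem 4.1 gives i)–iii), without using $(\mathcal{CQ})_\epsilon$. The proper efficiency assertion holds vacuously, because by Proposition 4.2 no data satisfy all the hypotheses. □

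The next example shows that any proof of the proper efficiency assertion must use both of the conflicting hypotheses.

**Example 4.4.** Let $X=Y=[-1,1]$, $\epsilon_n=1/(n+1)$ for $n\ge1$, and

$$F_1(x,y)=(x-1)^2-y,\qquad F_2(x,y)=x^2-y,\qquad f(x,y)=y,\qquad g_1(x,y)=-y.$$

Then $\mathrm{Gr}Z=\mathbb R\times[0,1]$, $v=0$, and $\mathcal A^\epsilon=[-1,1]\times[0,\epsilon]$ for $0\le\epsilon<1$. Assumptions $(\mathcal H)$, $(\mathcal Q)$, $(\mathcal H_1)$ and $(\mathcal H_3)$ are immediate, and $(\mathcal H_2)$ holds with $\tilde z=(0,3)$.

For $0<t<1$,

$$tF_1+(1-t)F_2=(x-t)^2-y+t-t^2$$

is minimized over $\mathcal A^{\epsilon_n}$ at $(t,\epsilon_n)$. This point therefore satisfies (2.2) for $(S_n)$ with $M=\max\{t/(1-t),(1-t)/t\}$. It also satisfies (4.1).

a) *Without $(\mathcal{CQ})_\epsilon$.* Take $z_n=(\epsilon_n,\epsilon_n)$, which converges to $\bar z=(0,0)$. For $0<s\le1$, the point $(s,0)$ is feasible for $(S)$, and

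$$\frac{F_1(0,0)-F_1(s,0)}{F_2(s,0)-F_2(0,0)}=\frac{2s-s^2}{s^2}\longrightarrow+\infty\qquad\text{as } s\to0^+.$$

So $\bar z$ is not properly efficient, although every hypothesis of Theorem 4.3 except $(\mathcal{CQ})_\epsilon$ holds. This also disproves [2, Theorem 3.4], which asserts under $(\mathcal H)$ and $(\mathcal Q)$ that accumulation points of properly efficient solutions of $(S_n)$ are properly efficient for $(S)$.

At this point $\bar z$, condition ii) forces $x^*=0$, and iii) then forces $\bar\lambda=(0,1)$. Thus the weights in Theorem 4.1 cannot always be chosen positive.

b) *Without $(\mathcal Q)$.* Add the constraint $g_2(x,y)=x^2-1\le0$. The problems $(S)$ and $(S_n)$ are unchanged, and $(\mathcal H)$, $(\mathcal H_1)$–$(\mathcal H_3)$ and (4.1) still hold. Now $\mathrm{Gr}Z=[-1,1]\times[0,1]$ and $f^*_{\mathrm{Gr}Z}(x^*,0)=|x^*|$. The inequality

$$y+|x^*|-x^*x<\epsilon$$

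has solutions with $|x|<1$ and $0<y<1$, so $(\mathcal{CQ})_\epsilon$ holds for every $\epsilon>0$. Only $(\mathcal Q)$ fails, and the same sequence has the same limit, which is not properly efficient.

**Remark 4.5.** One might try to remove the conflict by replacing $\mathrm{Gr}Z$ with $C$ in $(\mathcal{CQ})_\epsilon$, $(\mathcal H_2)$ and ii). Theorem 4.1 remains valid under this reading, because $\mathcal N_{\mathrm{Gr}Z}(\bar z)\subset\mathcal N_C(\bar z)$ and $(\mathcal H_2)$ was used only at $\bar z\in C$. The proper efficiency assertion does not. The data of Example 4.4 a) then satisfy every hypothesis, by the computation in b).

A common trade-off bound restores the whole conclusion. The proof uses the known description of proper efficiency through an enlarged ordering cone (see, e.g., [11]).

**Corollary 4.6.** *In the setting of Theorem 4.1, suppose that all the $z_n$ are properly efficient for $(S_n)$ with the same constant $M$. Then $\bar z$ is properly efficient for $(S)$, and i)–iii) hold with $\bar\lambda_j>0$ for all $j\in I$.*

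*Proof.* Proper efficiency follows from Proposition 3.2. Put $\delta=1/(kM)$ and $G_j=F_j+\delta\sum_{i\in I}F_i$. The functions $G_j$ are convex and satisfy $(\mathcal H_2)$.

For $z\in\mathcal A^{\epsilon_n}$, let $d_j=F_j(z)-F_j(z_n)$ and $D=\max_jd_j$. By (2.1) and (2.2), we have $D\ge0$ and $d_i\ge-MD$ for all $i$. Therefore

$$\max_{j\in I}\big(G_j(z)-G_j(z_n)\big)=D+\delta\sum_{i\in I}d_i\ge0,$$

so $z_n$ is weakly efficient for $G$ on $\mathcal A^{\epsilon_n}$. Theorem 4.1, applied to $G$, provides $x^*$, $\hat q$, $\hat\lambda$ and $\hat u_j\in\partial G_j(\bar z)$ satisfying ii) and iii). By Theorem 2.1 b),

$$\sum_j\hat\lambda_j\hat u_j\in\partial\Big(\sum_j\hat\lambda_jG_j\Big)(\bar z)=\sum_j(\hat\lambda_j+\delta)\,\partial F_j(\bar z).$$

Write this vector as $\sum_j(\hat\lambda_j+\delta)u_j$ with $u_j\in\partial F_j(\bar z)$. Then i)–iii) hold with $\bar\lambda_j=(\hat\lambda_j+\delta)/(1+k\delta)$ and $\bar q=\hat q/(1+k\delta)$. □

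The hypotheses of Theorem 4.1 and Corollary 4.6 are consistent. They hold for the data of Example 4.4 a) with $z_n=(\frac12,\epsilon_n)$ and $M=1$.

We finish with the sufficient conditions of [2, Theorem 6.3], in which the vector $u$ below is written as a weighted sum. The proof is the original one, with its two optimality steps merged.

**Theorem 4.7** (Sufficient optimality conditions)**.** *Let $\bar z\in C$. Suppose that there exist $x^*\in\mathbb R^p$, $u\in\mathbb R^p\times\mathbb R^q$ and $\bar q>0$ such that*

i) $u\in\partial F_j(\bar z)$ *for all* $j\in I$,

ii) $0\in\partial f(\bar z)+\mathcal N_{\mathrm{Gr}Z}(\bar z)$,

iii) $(x^*,0)-u/\bar q\in\partial f(\bar z)$,

iv) $\bar z$ *maximizes* $f(z)-\langle x^*,x\rangle$ *over* $X\times Y$.

*Then $\bar z$ is properly efficient for $(S)$.*

*Proof.* By ii), $\bar z$ minimizes $f$ over $\mathrm{Gr}Z$, so $\bar z\in\mathcal A^0$. For $z\in X\times Y$ and $j\in I$, properties i), iii) and iv) give in turn

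$$F_j(z)-F_j(\bar z)\ge\langle u,z-\bar z\rangle\ge\bar q\big(f(\bar z)-f(z)+\langle x^*,x-\bar x\rangle\big)\ge0.$$

Hence (2.2) holds for any $M>0$. □

## 5. Conclusion

Under $(\mathcal Q)$, $(\mathcal H_2)$, $(\mathcal H_3)$ and the interiority condition (4.1), the multiplier rule of [2] follows from one linearization of the value function and one use of the subdifferential formula for a maximum. The constraint qualification of [2] is not needed, and it is incompatible with $(\mathcal Q)$. Under $(\mathcal Q)$, accumulation points of weakly efficient regularized solutions are weakly efficient. Proper efficiency can be lost in the limit, but it is preserved when the regularized solutions share a trade-off bound.
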